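# Asymptotically Unbiased Tail Index Estimation by Tying the Second-Order Parameter to the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended generalized Pareto distribution reduces the bias of tail index estimators at the price of a second-order parameter, which is usually estimated from a larger part of the sample. We ask whether this parameter needs to be free at all. Suppose that the top $k$ of $n$ independent observations are used, that the tail is second-order regularly varying, and that the standardized second-order term stays bounded. Then the parameter can be replaced by the number $-\log k/\{2\log(n/k)\}$. The resulting estimator of the tail index $\gamma>0$ is asymptotically normal and centred, with standard error $\gamma(2\log n/\log k-1)/\sqrt k$. We also determine how far such a device can reach. For $k$ a power of $n$, and for Hall-type tails with a negligible remainder and a second-order coefficient bounded away from zero and infinity, we find the exact asymptotic minimax risk of estimators based on the $k$ relative excesses. Not knowing the second-order parameter costs nothing while the standardized bias is $o(\log n)$. At order $\log n$, the risk moves along an explicit curve to the variance of joint estimation.

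*Key Words:* bias reduction; bounded normal mean; heavy tails; minimax risk; second-order parameter; tail index.

## 1 INTRODUCTION

Inference on a heavy tail is usually based on the excesses over a high threshold. If the threshold is too low for the Pareto approximation, the estimators are biased. To counter this, Beirlant *et al.* (2005, 2009) introduced the extended generalized Pareto distribution (EGPD) for relative excesses,

$$\bar G_{\gamma,\delta,\rho}(x)=[x\{1+\delta-\delta x^{\rho}\}]^{-1/\gamma},\qquad x\ge1, \tag{1.1}$$

where $\gamma>0$, $\rho<0$ and $\delta\ge\max(-1,1/\rho)$. It has one parameter more than the generalized Pareto distribution (GPD), which is the case $\rho=-1$. Throughout, we write

$$s=-\gamma\rho,\qquad \sigma(s)=(1+s)/s .$$

When $s$ is known, the fit to $k$ excesses gives an asymptotically unbiased estimator of $\gamma$ with variance $\gamma^2\sigma(s)^2/k$. This variance is minimal in a large class of asymptotically unbiased estimators (Drees, 1998).

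The extra parameter is troublesome, as the likelihood hardly varies with it. One remedy is to estimate it from a larger fraction of the sample (Gomes and Martins, 2002; Fraga Alves *et al.*, 2003), which requires a second threshold. Another is to fix it at a canonical value, which leaves a bias; see Liang and Nolde (2026) for a recent use. Joint estimation raises the variance to $\gamma^2\sigma(s)^4/k$ (Feuerverger and Hall, 1999; Beirlant *et al.*, 1999). Most recently, Zhou (2026) treated $s$ as a weakly identified nuisance parameter in a given range. Zhou's lower bounds for confidence sets involve the least favourable $s$ in that range when the bias vanishes, and the variance of joint estimation when the bias is large.

We ask whether the extra parameter has to be free. It describes the shape of the deviation from the Pareto law, but it also determines the size of that deviation, which is roughly $(k/n)^s$. Size is much easier to assess than shape. In fact, the bias matters only when its size reaches $k^{-1/2}$, and the equation $(k/n)^s=k^{-1/2}$ can be solved without data.

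The same equation underlies the optimal sample fraction of Hall (1982), and Danielsson *et al.* (2001) inverted it to estimate $s$ from a bootstrap estimate of that fraction. Two-sided bounds on the second-order term were used for confidence intervals by Carpentier and Kim (2014). What appears to be new here is that the tie gives an asymptotically unbiased estimator at every $k$ for which the standardized bias is bounded, optimal or not, and that its reach can be determined exactly.

Section 2 presents a version of the EGPD with no more parameters than the GPD. Section 3 gives the estimators and their limits under second-order regular variation. In section 4 we compute the minimax risk over Hall-type classes. The proofs of the two theorems are in the appendix.

## 2 THE TIED MODEL

Let $p\in(0,1)$ be the probability of exceeding the threshold. We restrict the parameters in (1.1) by the relation $|\delta|=p^{s}$. That is, we put

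$$\bar G^{(p)}_{\gamma,\delta}=\bar G_{\gamma,\delta,\rho}\quad\text{with}\quad \rho=-\frac{\log|\delta|}{\gamma\log p},\qquad 0<|\delta|<1, \tag{2.1}$$

and let $\delta=0$ stand for the Pareto distribution. Since $|\delta|\log(1/|\delta|)\le1/e$, these are all proper distributions once $\gamma\log(1/p)\ge1/e$.

The restriction does not affect the order of approximation. Suppose that

$$\bar F(x)=c\,x^{-1/\gamma}\{1+\gamma^{-1}\delta(x)\},$$

where $c>0$, the function $\delta$ is eventually of constant sign, and $|\delta|$ is regularly varying with index $\rho<0$. Proposition 2.3 in Beirlant *et al.* (2009) states that $\bar F(ux)/\bar F(u)-\bar G_{\gamma,\delta(u),\rho}(x)=o(|\delta(u)|)$ as $u\to\infty$, uniformly in $x\ge1$.

Now $\log|\delta(u)|\sim\rho\log u$ and $\gamma\log\bar F(u)\sim-\log u$. So the value $\rho(u)$ that (2.1) assigns to $\delta=\delta(u)$ and $p=\bar F(u)$ tends to $\rho$. Replacing $\rho$ by $\rho(u)$ changes (1.1) by at most a constant times $|\delta(u)|\sup_{x\ge1}|x^{\rho(u)}-x^\rho|$, and this supremum tends to zero. Therefore

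$$\sup_{x\ge1}\left|\frac{\bar F(ux)}{\bar F(u)}-\bar G^{(\bar F(u))}_{\gamma,\delta(u)}(x)\right|=o(|\delta(u)|). \tag{2.2}$$

Thus one family with two free parameters gives the refined approximation for every $\rho<0$. The GPD does so only for $\rho=-1$.

## 3 ESTIMATION METHOD

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$. The relative excesses are $E_j=X_{n-j+1,n}/X_{n-k,n}$ for $j=1,\dots,k$, and $H=k^{-1}\sum_j\log E_j$ is the Hill (1975) estimator. For a working value $r>0$ of $s$, put

$$T(r)=\frac{(1+r)^2\sqrt{1+2r}}{r^2}\left(\frac1k\sum_{j=1}^kE_j^{-r/H}-\frac1{1+r}\right),\qquad \hat\gamma(r)=H\left(1+\frac{\sqrt{1+2r}}{r}\,T(r)\right). \tag{3.1}$$

Then $\hat\gamma(r)$ is the linearized EGPD likelihood estimator, in the form (3.8)–(3.9) of Beirlant *et al.* (2009), and $T(r)$ is a rescaled estimator of $\delta$.

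The tie (2.1) with $p=k/n$ suggests two working values. The first sets $|\delta|$ equal to the noise level $k^{-1/2}$. The second uses the observed size of the deviation when that is larger. Writing $\ell_n=\log(n/k)$, they are

$$r_n=\frac{\log k}{2\ell_n},\qquad \hat r=-\frac{\log\max\{|T(1)|,k^{-1/2}\}}{\ell_n}. \tag{3.2}$$

Note that $\sigma(r_n)=2\log n/\log k-1$. If $\hat r\le0$, an event whose probability will tend to zero, we use $H$ instead.

The second-order condition is that, for all $x>0$,

$$\frac{U(tx)/U(t)-x^\gamma}{B(t)}\to Cx^\gamma\int_1^x y^{-s-1}\,\mathrm dy\qquad\text{as }t\to\infty . \tag{3.3}$$

Here $\gamma>0$, $s\ge0$, $C\in\mathbb R$, and $B$ is positive, tends to zero, and is regularly varying with index $-s$.

**Theorem 3.1.** *Assume (3.3), and let $k\to\infty$ and $k/n\to0$.*

*(a) If $\sqrt kB(n/k)$ is bounded, then*

$$\frac{\sqrt k\,\{\hat\gamma(r_n)-\gamma\}}{2\log n/\log k-1}\to_d N(0,\gamma^2), \tag{3.4}$$

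*and the same holds with $\hat\gamma(\hat r)$ in place of $\hat\gamma(r_n)$. If, moreover, $s>0$ and $\sqrt kB(n/k)$ has a nonzero limit, then the denominator in (3.4) tends to $\sigma(s)$.*

*(b) If $\sqrt kB(n/k)\to\infty$, $s>0$ and $C\ne0$, then $\hat r\to_p s$ and $\hat\gamma(\hat r)-\gamma=o_p(B(n/k))$.*

The proof is given in Appendix A.2.

*Remark 3.1.* Suppose that $s>0$ and that the Hill estimator has a finite, nonzero asymptotic bias. Then part (a) gives the limit law of Theorem 3.1 in Beirlant *et al.* (2005), with no estimator of $\rho$. Throughout case (a), the interval $\hat\gamma(r_n)\pm z_{\alpha/2}H\sigma(r_n)/\sqrt k$ has asymptotic coverage $1-\alpha$.

*Remark 3.2.* No other constant working value will do. Let $k=\lfloor n^\nu\rfloor$ with $0<\nu<1$, and let $F$ be a Burr distribution with $s=\nu/(2-2\nu)=\lim r_n$. By (A.6) below, every fixed $r\ne s$ leaves an asymptotic bias.

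*Remark 3.3.* The method has a price when $k$ is so small that the bias was negligible anyway. Then $r_n$ may stay below $s$, and the variance exceeds the one obtained with a consistent external estimator of $s$. For $s=0$, the limit (3.4) is centred only because $\sigma(r_n)\to\infty$. In case (a), the estimator is consistent if and only if $\sqrt k\log k/\log n\to\infty$.

## 4 MINIMAX RISK

Theorem 3.1 concerns one distribution at a time. We now turn to uniform statements and allow the standardized bias to grow.

Let $\log k/\log n\to\nu\in(0,1)$. Fix nonnegative $\epsilon_n\to0$, a positive nondecreasing sequence $M_n=o(\ell_n)$, and $\Lambda_n\to\infty$ with $\Lambda_n=o(k^{1/4})$. Let $\mathcal F_n$ be the class of distributions for which $U$ is positive and locally absolutely continuous on $[n/(2k),\infty)$ and satisfies there

$$\frac{tU'(t)}{U(t)}=\gamma\{1+\beta t^{-s}+\varepsilon(t)\}. \tag{4.1}$$

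The conditions on the right-hand side are:

* $\gamma>0$ and $s>0$;
* either $\beta=0$ or $\bigl|\log|\beta|\bigr|\le M_n$;
* $|\varepsilon(t)|\le\epsilon_n/\sqrt k$, and $\varepsilon(t)\to0$ as $t\to\infty$;
* the standardized bias $\lambda=\sqrt k\,\beta(k/n)^s$ satisfies $|\lambda|\le\Lambda_n$.

For instance, Burr distributions satisfy (4.1) with $\beta=1$, and Fréchet distributions with $\beta=1/2$. In both cases $\varepsilon(t)=O(t^{-2s})$, which is $o(k^{-1/2})$ on the given range when $|\lambda|\le\Lambda_n$.

We assume that the following limits exist:

$$s_*=\lim\frac{\log(\sqrt k/\Lambda_n)}{\ell_n}>0,\qquad \mu=\lim\frac{\Lambda_nM_n}{\ell_n}\in[0,\infty].$$

So $s_*$ is asymptotically the smallest second-order exponent in the class. If $\mu<\infty$, then $s_*=\lim r_n$.

Let $R(a)$ be the minimax mean squared error for estimating $\theta\in[-a,a]$ from one $N(\theta,1)$ observation, and put $R(\infty)=1$. We use the following facts (Casella and Strawderman, 1981; Donoho *et al.*, 1990). For $0<a<\infty$, we have $0<R(a)\le a^2/(1+a^2)$, and there is a bounded, continuous minimax rule $J_a$. For $0<a\le\infty$, the value $R(a)$ is the supremum of the Bayes risks of finitely supported priors on $(-a,a)$.

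**Theorem 4.1.** *Under these assumptions, write $\sigma_*=\sigma(s_*)$ and $d_*=s_*(1+s_*)^{-1}(1+2s_*)^{-3/2}$.*

*(a) With the infimum taken over all estimators $\tilde\gamma$ that are functions of $E_1,\dots,E_k$,*

$$\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\sup_{F\in\mathcal F_n}\mathrm E_F\min\left\{K,\ k\left(\frac{\tilde\gamma}{\gamma}-1\right)^2\right\}=\sigma_*^2+(\sigma_*^4-\sigma_*^2)\,R(\mu d_*), \tag{4.2}$$

*and the same is true with $\limsup$ in place of $\liminf$.*

*(b) If $\mu=0$, the bound is attained by $\hat\gamma(\hat r)$, and $\sqrt k\{\hat\gamma(\hat r)-\gamma\}/\{H\sigma(\hat r)\}\to_dN(0,1)$ uniformly over $\mathcal F_n$. If in addition $\Lambda_n\log\Lambda_n=o(\ell_n)$, both statements also hold for the data-free value $r_n$.*

The proof is given in Appendices A.3 and A.4. The first of these also constructs estimators that attain (4.2) for $\mu>0$.

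*Remark 4.1.* For constant $M_n$ there are three regimes. If $\Lambda_n=o(\log n)$, the risk is the variance $\sigma_*^2$ for known $s$. If $\Lambda_n/\log n\to\infty$, it is the variance $\sigma_*^4$ of joint estimation. If $\Lambda_n/\log n$ has a finite, positive limit, it lies strictly in between.

The reason is that the size of the bias locates $s$ to within $M_n/\ell_n$, whereas its shape does so to within about $1/(d_*|\lambda|)$. Since $d_*<0.12$ for all $s_*$, the transition is slow. For $s_*=1$ the risk runs from 4 to 16, and at $\mu=1$ it is still below 4.12.

*Remark 4.2.* There is no conflict with the lower bounds of Zhou (2026). In the local experiments of that paper, $s$ varies over a fixed range while $\lambda$ stays fixed, so that $\beta$ must vary by a power of $n$. Theorem 4.1 shows that the penalties found there disappear when $\Lambda_nM_n=o(\log n)$. It also gives the exact cost when they set in.

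*Remark 4.3.* The bound (4.2) concerns the $k$ relative excesses only. With further observations the variance can be reduced (Caeiro *et al.*, 2005). Also, the errors in the tie are of order $1/\log(n/k)$, and we make no claim about performance in small samples.

## A APPENDIX

### A.1 A Uniform Expansion

Let $V$ be a standard exponential variable. For $r,s\ge0$ and $v\ge0$, define

$$g_s(v)=\int_0^ve^{-sy}\,\mathrm dy,\qquad f_s=g_s-g_s',\qquad \psi_r(v)=\sqrt{1+2r}\left\{(1+r)^2\int_0^vg_r(y)\,\mathrm dy-(2+r)v+1\right\}.$$

For $r$ in a bounded set, every derivative of $\psi_r(v)$ in $(r,v)$ is bounded by a polynomial in $v$. For $r>0$,

$$\psi_r(v)=\frac{(1+r)^2\sqrt{1+2r}}{r^2}\left\{e^{-rv}-\frac1{1+r}+\frac{r(v-1)}{(1+r)^2}\right\}.$$

Since the average of the $\log E_j/H$ is one, it follows that $T(r)=k^{-1}\sum_j\psi_r(\log E_j/H)$.

Integration by parts gives $\mathrm E[\phi'(V)g_s(V)]=\mathrm E[\phi(V)f_s(V)]$ for smooth $\phi$ with derivative of polynomial growth. Further,

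$$\mathrm Eg_r(V)=\frac1{1+r},\qquad \mathrm E[g_r(V)g_s(V)]=\frac{2+r+s}{(1+r)(1+s)(1+r+s)}.$$

Writing $\langle\cdot,\cdot\rangle$ for the inner product under the law of $V$, we obtain $\langle\psi_r,1\rangle=0$ and

$$\langle f_0,f_s\rangle=\frac1{1+s},\qquad \langle\psi_r,f_s\rangle=m(r,s):=-\frac{s\sqrt{1+2r}}{(1+s)(1+r+s)}. \tag{A.1}$$

In particular, $\psi_r$ is orthogonal to $f_0(v)=v-1$. Direct substitution shows that

$$f_s=f_0/(1+s)+m(s,s)\psi_s. \tag{A.2}$$

Hence $\langle\psi_r,\psi_s\rangle=\sqrt{(1+2r)(1+2s)}/(1+r+s)$. Put $\chi_r=(1+2r)\partial_r\psi_r$. By differentiation, the functions $f_0,\psi_r,\chi_r$ are centred and orthonormal, and

$$\langle\chi_r,f_s\rangle=(r-s)\,d(r,s),\qquad d(r,s):=\frac{s\sqrt{1+2r}}{(1+s)(1+r+s)^2}. \tag{A.3}$$

Note that $d(s_*,s_*)=d_*$. The function $\omega_r=(rf_0+\sqrt{1+2r}\,\psi_r)/(1+r)$ has unit norm and is orthogonal to $\chi_r$.

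We may write $X_i=U(Y_i)$ with independent standard Pareto variables $Y_i$. Put $t_n=Y_{n-k,n}$, so that $kt_n/n=1+O_p(k^{-1/2})$. Up to their order, the log-excesses are

$$\gamma\{V_j+\Delta_n(V_j)\},\qquad \Delta_n(v)=\gamma^{-1}\log\{U(t_ne^v)/U(t_n)\}-v,$$

where $V_1,\dots,V_k$ are independent copies of $V$, independent of $t_n$.

Let $\mathbb G\phi=k^{-1/2}\sum_j\{\phi(V_j)-\mathrm E\phi(V)\}$. If $\phi_r$ and $\partial_r\phi_r$ are polynomially bounded for $r\in[0,\bar r]$, then

$$|\mathbb G\phi_r-\mathbb G\phi_{r'}|^2\le|r-r'|\int_0^{\bar r}(\mathbb G\partial_y\phi_y)^2\,\mathrm dy=|r-r'|\,O_p(1).$$

So $r\mapsto\mathbb G\phi_r$ is uniformly bounded and equicontinuous in probability. Finally, put $S(r)=\sqrt k(1+2r)T'(r)$.

**Lemma A.1.** *Let $k\to\infty$ and $k/n\to0$, and allow $F$ to depend on $n$. Suppose that, for numbers $b_n\to0$ and bounded numbers $s_n\ge0$,*

$$\eta_n:=\sup_{v\ge0}e^{-v/8}|\Delta_n(v)-b_ng_{s_n}(v)|\to_p0 .$$

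*Put $\lambda_n=\sqrt kb_n$ and $e_n=\sqrt k(\eta_n+b_n^2)+k^{-1/2}$. Then $H/\gamma\to_p1$ and, for each $\bar r$, uniformly in $0<r\le\bar r$,*

$$\sqrt k\,T(r)=\mathbb G\psi_r+\lambda_nm(r,s_n)+O_p(e_n), \tag{A.4}$$

$$S(r)=\mathbb G\chi_r+\lambda_n(r-s_n)d(r,s_n)+O_p(e_n), \tag{A.5}$$

$$\frac{\sqrt k}{\sigma(r)}\left(\frac{\hat\gamma(r)}\gamma-1\right)=\mathbb G\omega_r+\frac{\lambda_n(r-s_n)}{(1+s_n)(1+r+s_n)}+O_p(e_n). \tag{A.6}$$

For fixed $r$, the bias in (A.6) agrees with the one in Zhou (2026). We need the expansion uniformly, down to $r=0$.

*Proof.* Put $w=H/\gamma-1$. Averaging the log-excesses gives

$$\sqrt k\,w=\mathbb Gf_0+\lambda_n/(1+s_n)+O_p(e_n). \tag{A.7}$$

Let $a_n=k^{-1/2}+|b_n|+\eta_n$. Then $w=O_p(a_n)$ and $a_n^2=O_p(e_n/\sqrt k)$.

The log-excesses divided by $H$ are the nonnegative numbers $V_j+D_j$, where $D_j=\{\Delta_n(V_j)-wV_j\}/(1+w)$. With $O_p$ terms that do not depend on $j$,

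$$|D_j|\le O_p(a_n)e^{V_j/8},\qquad |D_j-b_ng_{s_n}(V_j)+wV_j|\le O_p(e_n/\sqrt k)\,e^{V_j/8}.$$

Let $\phi$ be $\psi_r$ or $\chi_r$. Then $|\phi''(v)|\le\text{const}\,(1+v)$, uniformly in $r$. Since $\mathrm Ee^{3V/8}<\infty$, Taylor's formula yields

$$\frac1k\sum_j\phi(V_j+D_j)=\frac1k\sum_j\phi(V_j)+\frac{b_n}k\sum_j\phi'(V_j)g_{s_n}(V_j)-\frac wk\sum_j\phi'(V_j)V_j+O_p\!\left(\frac{e_n}{\sqrt k}\right).$$

The last two averages equal $\langle\phi,f_{s_n}\rangle$ and $\langle\phi,f_0\rangle=0$, up to terms that are $O_p(k^{-1/2})$ uniformly in $r$. With (A.1) and (A.3), this proves (A.4) and (A.5).

Next, by (3.1),

$$\frac1{\sigma(r)}\left(\frac{\hat\gamma(r)}\gamma-1\right)=\frac{rw+\sqrt{1+2r}\,(1+w)T(r)}{1+r},$$

and $wT(r)=O_p(a_n^2)$. Insert (A.4) and (A.7), and use the identity

$$\frac r{1+s}+\sqrt{1+2r}\,m(r,s)=\frac{(1+r)(r-s)}{(1+s)(1+r+s)} \tag{A.8}$$

to obtain (A.6). ∎

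### A.2 Proof of Theorem 3.1

By (3.3),

$$\{\log U(te^v)-\log U(t)-\gamma v\}/B(t)\to Cg_s(v).$$

The convergence is uniform on bounded sets of $v$ (Bingham *et al.*, 1987, chapter 3). Sum over unit steps in $v$ and use Potter's bound $B(te^j)\le2B(t)e^{j/16}$. It follows that, for large $t$, the left-hand side is bounded in absolute value by a constant times $e^{v/16}$ for all $v\ge0$.

Since $B(t_n)/B(n/k)\to_p1$, Lemma A.1 applies with $s_n=s$, $b_n=CB(n/k)/\gamma$ and $\eta_n=o_p(B(n/k))$. Regular variation also gives $\log B(n/k)=-\{s+o(1)\}\ell_n$, that is,

$$\log\{\sqrt kB(n/k)\}=\{r_n-s+o(1)\}\,\ell_n. \tag{A.9}$$

(a) Here $e_n\to_p0$. By (A.9), $\limsup r_n\le s$. Moreover, $r_n\to s$ along every subsequence on which $\sqrt kB(n/k)$ stays away from zero. This proves the last assertion of (a). It also shows that $\lambda_n(r_n-s)\to0$ along the whole sequence.

Along any subsequence on which $r_n$ converges, equicontinuity and the central limit theorem give $\mathbb G\omega_{r_n}\to_dN(0,1)$. So (3.4) follows from (A.6).

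By (A.4), $\sqrt kT(1)=O_p(1)$. Hence $\hat r=r_n+O_p(1/\ell_n)$ and $\hat r/r_n=1+O_p(1/\log k)$. The same argument therefore applies to $\hat r$, and $\sigma(\hat r)/\sigma(r_n)\to_p1$.

(b) Here $|\lambda_n|\to\infty$ and $e_n=o_p(|\lambda_n|)$. By (A.4), $T(1)/b_n\to_pm(1,s)\ne0$. Thus

$$\hat r=-\frac{\log|b_n|}{\ell_n}+O_p(1/\ell_n)\to_ps .$$

At $r=\hat r$, every term on the right-hand side of (A.6) is $o_p(|\lambda_n|)$, while $\sigma(\hat r)\to_p\sigma(s)<\infty$. This gives the claim. ∎

### A.3 Proof of Theorem 4.1: Upper Bounds

Take any sequence $F_n\in\mathcal F_n$, with parameters $\gamma_n,\beta_n,s_n,\lambda_n$. We show that every subsequence has a further subsequence along which the standardized error converges in law, to a variable whose second moment is at most the right-hand side of (4.2). As the loss is bounded and continuous, this suffices.

We may assume that $|\lambda_n|\to\lambda_\infty\in[0,\infty]$. For a constant $c>0$, let $\hat r_c$ be defined as $\hat r$ in (3.2), with $|T(1)|/c$ in place of $|T(1)|$.

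*The case $\lambda_\infty=0$.* The term $\beta_nt^{-s_n}$ is $o(k^{-1/2})$ uniformly in $t\ge n/(2k)$. For bounded $s_n$ this follows from the bound $2^{s_n}|\lambda_n|/\sqrt k$, and for $s_n\to\infty$ from the bound $e^{M_n}(2k/n)^{s_n}$. We absorb this term into $\varepsilon$ and reset $\lambda_n=0$ and $s_n=r_n$.

*The case $\lambda_\infty>0$.* Now

$$s_n\ell_n=\log|\beta_n|+\log(\sqrt k/|\lambda_n|), \tag{A.10}$$

so $s_n$ is bounded.

In both cases we may assume that $s_n\to s_0\in[s_*,\lim r_n]$. If $\mu<\infty$, then $s_0=s_*$.

Put $b_n=\lambda_n/\sqrt k$. Integrating (4.1) and using $kt_n/n=1+O_p(k^{-1/2})$ gives $\eta_n=o_p(k^{-1/2})$. Also $\sqrt kb_n^2\le\Lambda_n^2/\sqrt k\to0$. Hence Lemma A.1 applies with $e_n\to_p0$. In particular, $\sqrt kT(1)=\lambda_nm(1,s_n)+O_p(1)$.

If $\lambda_\infty=0$, this gives $\hat r_c-s_n=O_p(1/\ell_n)$. If $\lambda_\infty>0$, it gives, together with (A.10),

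$$\ell_n(\hat r_c-s_n)=-\log|\beta_n|-\xi_n,\qquad \xi_n=\log\frac{\max\{\sqrt k|T(1)|/c,\,1\}}{|\lambda_n|}=O_p(1). \tag{A.11}$$

Moreover, $\xi_n\to_p0$ if $\lambda_\infty=\infty$ and $c=|m(1,s_0)|$. In all cases,

$$\hat r_c-s_n=O_p(M_n/\ell_n)=o_p(1). \tag{A.12}$$

Put $\kappa(s)=(1+s)\sqrt{1+2s}/s^2$. Then

$$\kappa(s)^2=\sigma(s)^4-\sigma(s)^2,\qquad \kappa(s)d(s,s)=\frac1{s(1+2s)}. \tag{A.13}$$

Let $\tilde r\to_ps_0$ be any random working value for which $\theta_n:=\lambda_n(\tilde r-s_n)d(s_0,s_0)$ is $O_p(1)$. By (A.5), (A.6) and (A.13),

$$\begin{aligned}\sqrt k\{\hat\gamma(\tilde r)/\gamma_n-1\}&=\sigma(s_0)\,\mathbb G\omega_{s_0}+\kappa(s_0)\theta_n+o_p(1),\\ S(\tilde r)&=\mathbb G\chi_{s_0}+\theta_n+o_p(1).\end{aligned} \tag{A.14}$$

The pair $(\mathbb G\omega_{s_0},\mathbb G\chi_{s_0})$ converges in law to independent standard normal variables $(N_1,N_2)$.

*The regime $\mu=0$.* Take $\tilde r=\hat r$. By (A.12), $\theta_n=O_p(\Lambda_nM_n/\ell_n)=o_p(1)$, so the limit is $\sigma_*N_1$. For $\tilde r=r_n$, equation (A.10) gives $\theta_n=O\{\Lambda_n(M_n+\log\Lambda_n)/\ell_n\}$. Since $H/\gamma_n\to_p1$ and $\sigma(\tilde r)\to_p\sigma_*$, this proves the upper bound and the uniform normality in part (b).

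*The regime $0<\mu<\infty$.* Take $\tilde r=\hat r_c$ with $c=|m(1,s_*)|$, and put $a=\mu d_*$. If $\lambda_\infty=0$, then $\theta_n=0$. Otherwise $\lambda_n\xi_n=o_p(\Lambda_n)$ and $\Lambda_n=O(\ell_n)$, so (A.11) gives

$$\theta_n=-d_*\lambda_n\log|\beta_n|/\ell_n+o_p(1).$$

Along a subsequence, $\theta_n$ therefore converges in probability to a constant $\theta\in[-a,a]$. By (A.14), the estimator

$$\tilde\gamma=\hat\gamma(\tilde r)-\kappa(s_*)Hk^{-1/2}J_a(S(\tilde r))$$

has standardized limit $\sigma_*N_1+\kappa(s_*)\{\theta-J_a(\theta+N_2)\}$. The second moment of this limit is at most $\sigma_*^2+\kappa(s_*)^2R(a)$.

*The regime $\mu=\infty$.* Let $\tilde r$ be the smallest minimizer of $|S(r)|$ over $|r-\hat r|\le(M_n/\ell_n)^{1/2}$. By (A.12), with probability tending to one this interval lies in $(0,\infty)$ and contains $s_n$. Hence $\tilde r\to_ps_0$ and $|S(\tilde r)|\le|S(s_n)|=O_p(1)$. Then (A.5) forces $\theta_n=O_p(1)$. By (A.14), the estimator

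$$\tilde\gamma=\hat\gamma(\tilde r)-\kappa(\tilde r)Hk^{-1/2}S(\tilde r)$$

has standardized limit $\sigma(s_0)N_1-\kappa(s_0)N_2$. Its variance is $\sigma(s_0)^4\le\sigma_*^4$. ∎

### A.4 Proof of Theorem 4.1: Lower Bound

We reduce the problem to a Gaussian experiment, in the spirit of Drees (2001). The local family is chosen so that the bound on $\beta$ becomes a bound on one coordinate.

*The local family.* Put $\lambda_n^0=\Lambda_n-\sqrt{\Lambda_n}$. Let $h=(h_1,h_2,h_3)\in\mathbb R^3$, with $h_3=0$ or $|h_3|<\mu$. Define $\gamma$, $\beta$ and $s$ by

$$\gamma=1+h_1/\sqrt k,\qquad \log\beta=h_3\ell_n/\lambda_n^0,\qquad \sqrt k\,\beta(k/n)^s=\lambda_n^0+h_2,$$

and let $U(t)=t^\gamma\exp(-\gamma\beta t^{-s}/s)$. For large $n$, this distribution belongs to $\mathcal F_n$, with $\varepsilon=0$. If $s^0$ denotes the value of $s$ at $h=0$, then $s^0\to s_*$ and

$$\lambda_n^0(s-s^0)=h_3-\frac{\lambda_n^0\log(1+h_2/\lambda_n^0)}{\ell_n}\to h_3 .$$

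Allow the estimator to use $\tau=kt_n/n$ as well. The law of $\tau$ does not depend on $h$, and $\tau\to_p1$. Given $\tau$, the log-excesses form an ordered sample from the law of

$$\gamma\{V+bg_s(V)\},\qquad b=(\lambda_n^0+h_2)k^{-1/2}\tau^{-s}.$$

Let $b^0$ be the value of $b$ at $h=0$. Along any deterministic sequence $\tau\to1$,

$$b^0\to0,\qquad b/b^0\to1,\qquad \sqrt k(b-b^0)\to h_2,\qquad \sqrt k\,b^0(s-s^0)\to h_3. \tag{A.15}$$

*The likelihood ratios.* The density of the above law satisfies

$$\log q(x)=-v-\log\gamma-\log(1+be^{-sv}),\qquad\text{where } x=\gamma\{v+bg_s(v)\}.$$

Implicit differentiation gives

$$(\partial_\gamma v,\ \partial_bv,\ \partial_sv)=-\frac{(x/\gamma^2,\ g_s(v),\ b\,\partial_sg_s(v))}{1+be^{-sv}}.$$

So, for $(\gamma,b,s)$ near $(1,0,s_*)$, the functions $\partial_\gamma\log q$, $\partial_b\log q$ and $b^{-1}\partial_s\log q$ are continuous in the parameters and bounded by a constant times $1+x$. At $(1,0,s_*)$ they equal $f_0$, $f_s$ and $\partial_sf_s$, with $s=s_*$.

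Write $q_h$ for the density under $h$, and $Z_h=\log(q_h/q_0)$. Integrate along the segment between the two parameter values and use (A.15). We find that $\sqrt k|Z_h(x)|\le\text{const}\,(1+x)$ and that, pointwise,

$$\sqrt k\,Z_h\to\zeta_h:=h_1f_0+h_2f_{s_*}+h_3\,\partial_sf_s|_{s=s_*}.$$

Also $q_0(x)\to e^{-x}$ and $q_0(x)\le\text{const}\,e^{-x/2}$. By dominated convergence,

$$k\,\mathrm E_0Z_hZ_{h'}\to\langle\zeta_h,\zeta_{h'}\rangle,\qquad k\,\mathrm E_0|Z_h|^3e^{|Z_h|}\to0 .$$

Since $\mathrm E_0e^{Z_h}=1$, it follows that $k\,\mathrm E_0Z_h\to-\|\zeta_h\|^2/2$.

Lyapunov's theorem now shows that, for finitely many $h$, the log-likelihood ratios converge jointly to those of a Gaussian shift experiment with mean $\zeta_h$. This holds along every sequence $\tau\to1$, and hence also unconditionally.

*The limit experiment.* By (A.2) and its derivative in $s$, the function $\zeta_h$ lies in the span of the orthonormal functions $f_0,\psi_{s_*},\chi_{s_*}$. Let $\theta_1,\theta_2,\theta_3$ be its coordinates. In the limit experiment one observes independent $N(\theta_i,1)$ variables, $i=1,2,3$.

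By (A.3), $\theta_3=-d_*h_3$. By (A.1), (A.8) and (A.13),

$$\theta_1+\frac{\sqrt{1+2s_*}}{s_*}\,\theta_2=h_1-\frac{h_3}{s_*(1+2s_*)}=h_1+\kappa(s_*)\theta_3 .$$

Since $m(s_*,s_*)\ne0$, the pair $(\theta_1,\theta_2)$ ranges over $\mathbb R^2$ for each value of $\theta_3$. The coordinate $\theta_3$ ranges over $(-\mu d_*,\mu d_*)$, or is zero if $\mu=0$.

Give the $\theta_i$ independent, finitely supported priors, and let $\mathcal B_i$ be the Bayes risk for estimating $\theta_i$. The posterior is a product, so the Bayes risk for estimating $h_1$ is

$$\mathcal B_1+\frac{1+2s_*}{s_*^2}\,\mathcal B_2+\kappa(s_*)^2\mathcal B_3. \tag{A.16}$$

*Conclusion.* We have

$$k(\tilde\gamma/\gamma-1)^2=\{\sqrt k(\tilde\gamma-1)-h_1\}^2/\gamma^2,\qquad \gamma\to1 .$$

Projecting $\sqrt k(\tilde\gamma-1)$ onto the convex hull of the finitely many values of $h_1$ does not increase the loss. After this projection, truncation at a sufficiently large $K$ has no effect.

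For a finite parameter set and a bounded loss, convergence of the likelihood ratios implies that the lower limit of the Bayes risks is at least the Bayes risk of the limit experiment (Le Cam and Yang, 2000). So the left-hand side of (4.2) is at least (A.16).

Taking suprema over the priors brings $\mathcal B_1$ and $\mathcal B_2$ to one and $\mathcal B_3$ to $R(\mu d_*)$. Since $1+(1+2s_*)/s_*^2=\sigma_*^2$, the result is the right-hand side of (4.2). Together with Appendix A.3, this proves Theorem 4.1. ∎
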